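# POSTERIOR TRANSPORT MATCHING WITHOUT FINITE ACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transport map returns the posterior only if it receives the right input law. The main theorem of Posterior Transport Matching realizes these laws by an isotropic diffusion when their action is finite, a hypothesis that one jump in the density can violate. We replace it by a necessary and sufficient condition. A nondegenerate curve of densities is realized by an isotropic diffusion of almost surely finite energy exactly when it has a version that is lower semicontinuous along almost every Brownian path. This characterizes the marginal curves of all laws equivalent to Wiener measure. Every positive lower semicontinuous curve qualifies, including curves that solve no Fokker–Planck equation with locally integrable drift. The sampler draws one random index and then follows a gradient drift. Samplers of this form are optimal up to universal constants for every concave cost of the energy. For $\alpha$-Hölder density ratios bounded away from zero, the energy exceeds $\lambda$ with probability $O(\lambda^{-\alpha/2})$, and this rate is sharp.

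## 1 INTRODUCTION

Posterior Transport Matching (PTM; Anonymous, 2026) pairs numerical maps $\Psi_s$ with input laws $q_s$ that they send to a posterior $\pi$. Its main theorem produces a minimum-energy diffusion with marginals $q_s$, provided that the entropic Action Matching objective (Neklyudov et al., 2023) is bounded below.

Constructing a diffusion from its marginals is known as Nelson's problem. The classical solutions assume finite mean energy (Carlen, 1984; Cattiaux & Léonard, 1994). Superposition principles need less, but they start from a Fokker–Planck equation with locally integrable drift (Trevisan, 2016; Bogachev et al., 2021). Maps with kinks or acceptance tests can require input laws for which no such equation holds. Which input laws can an isotropic diffusion produce?

We show that no differentiability is needed, in either space or time. The irregular part of a curve can be assigned to paths that are increasingly rare and increasingly expensive. Every path then has finite energy, and the marginals are exact at all times. The results are:

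- **An exact criterion.** For nondegenerate curves, realizability is equivalent to lower semicontinuity along Brownian paths. In variational terms, PTM assumes that the action clipped at level $\lambda$ is $O(1)$. The exact condition is $o(\lambda)$.
- **Least energy beyond finite action.** For all reference diffusions allowed in PTM, the realizable curves are the countable mixtures of finite-action curves. Mixtures of gradient controls match every history-dependent control up to universal constants.
- **Sharp tails and numerical maps.** We determine the optimal energy tail for Hölder curves. We also obtain exact posterior preservation for a class of discontinuous, noninjective maps, with no input curve specified in advance.

The proofs use the finite-action theorem for each mixture component and the maximal-inequality argument of Rota (1962). The main step is a hitting estimate that depends on the flux of a diffusion and remains bounded as its energy diverges. Appendix F discusses the literature further.

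## 2 BACKGROUND AND MOTIVATION: FINITE ACTION

A *curve* is a narrowly continuous family $q=(q_s)_{0\le s\le T}$ of probability measures on $\mathbb R^d$. It is *compatible* with Borel maps $\Psi_s$ if $(\Psi_s)_\#q_s=\pi$ for every $s$. Write $\mathrm m=\mathrm ds\,q_s$. Take Borel reference coefficients $b^0,\sigma$ with

$$a=\sigma\sigma^\top,\qquad L^0=b^0\cdot\nabla+\tfrac12a:\nabla^2,\qquad \int(|b^0|+\operatorname{tr}a)\,\mathrm{dm}<\infty. \tag{1}$$

A *realization* of $q$ is a weak solution, with progressively measurable control $\beta$, of

$$\mathrm dX_s=[b^0_s(X_s)+\sigma_s(X_s)\beta_s]\,\mathrm ds+\sigma_s(X_s)\,\mathrm dW_s,\qquad X_s\sim q_s\ \text{ for all }s, \tag{2}$$

whose energy $\mathcal E=\int_0^T|\beta_s|^2\mathrm ds$ is finite almost surely. For $\phi\in C_c^\infty((0,T)\times\mathbb R^d)$, put

$$j_\phi=\tfrac12|\sigma^\top\nabla\phi|^2+\partial_s\phi+L^0\phi,\qquad \mathcal A(q)=-2\inf_\phi\int j_\phi\,\mathrm{dm}. \tag{3}$$

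**Finite action gives a feedback control.** The result we extend is the following.

**Finite-action theorem** (Anonymous, 2026, Theorem 1 and Appendix C.1). *Under (1), a realization with $\mathbb E\mathcal E<\infty$ exists if and only if $\mathcal A(q)<\infty$. The least mean energy equals $\mathcal A(q)$. It is attained by a feedback control $\beta_s=h^q_s(X_s)$, where $h^q$ lies in the $L^2(\mathrm m)$ closure of the fields $\sigma^\top\nabla\phi$.*

Except in Algorithm 1 and Theorem 2, we use *unit diffusion*: $b^0=0$ and $\sigma=I$. Let $\mathsf R$ be the law of Brownian motion started from $\mathcal N(0,I)$. Its marginals, and their densities, are denoted by $p_s=\mathcal N(0,(1+s)I)$.

**A jump can make the action infinite.** Let $q_s=(1+\frac12\operatorname{sign}x_1)p_s$. This curve is compatible with the coordinatewise increasing bijections onto $\pi=\mathcal N(0,I)$, which are smooth away from one hyperplane. Integration by parts gives

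$$-\int(\partial_s\phi+\tfrac12\Delta\phi)\,\mathrm{dm}=\tfrac12\int_0^T\!\!\int_{x_1=0}p_s\,\partial_1\phi_s .$$

Take $\phi=\varepsilon\eta(x_1/\varepsilon)\chi(s,x)$, where $\eta,\chi$ are test functions with $\eta(0)=0$, $\eta'(0)=1$ and $\chi\ge0$ nonzero on the hyperplane. The right side is a positive constant, while $\int|\nabla\phi|^2\mathrm{dm}\to0$ as $\varepsilon\to0$. Scaling $\phi$ shows that $\mathcal A(q)=\infty$. Theorem 1 realizes this curve nevertheless.

## 3 METHOD

We seek a decomposition into curves $q^n$ with

$$q_s=\sum_n w_nq^n_s\quad\text{for every }s,\qquad w_n>0,\qquad \sum_nw_n=1,\qquad \mathcal A(q^n)<\infty. \tag{4}$$

The sum may be finite or countable. It defines the following sampler.

**Algorithm 1** Rematching with a random index

1. Receive $X_0\sim q_0$.
2. Draw $N=n$ with probability $w_n(\mathrm dq_0^n/\mathrm dq_0)(X_0)$.
3. Continue from $X_0$ with a minimum-energy realization of $q^N$, whose control is $h^{q^N}_s(X_s)$.
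4. At any time $s$, return $\Psi_s(X_s)$.

Given $N=n$, the process has marginals $q^n$ and mean energy $\mathcal A(q^n)$. It is therefore a realization of $q$. With a single component, it is the diffusion of PTM.

### 3.1 Posterior Preservation without Finite Action

Let $\mathbb D=\mathbb Q\cap(0,T)$. A curve is *nondegenerate* if $q_s\ll p_s$ for every $s$ and

$$\inf_{s\in\mathbb D}\frac{\mathrm dq_s}{\mathrm dp_s}(X_s)>0\qquad\mathsf R\text{-a.s.} \tag{5}$$

Lebesgue densities that are locally bounded away from zero on $[0,T]\times\mathbb R^d$ satisfy (5).

A *pathwise lower semicontinuous density* of $q$ is a Borel function $\rho:[0,T]\times\mathbb R^d\to[0,\infty]$ such that $q_s=\rho_sp_s$ for every $s$, and $s\mapsto\rho_s(X_s)$ is lower semicontinuous $\mathsf R$-a.s. Finally, define the *clipped action*

$$\mathcal A_\lambda(q)=-2\inf_\phi\int\max\{j_\phi,-\lambda\}\,\mathrm{dm}. \tag{6}$$

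It lies in $[0,2\lambda T]$ and increases to $\mathcal A(q)$ as $\lambda\to\infty$.

**Theorem 1** (Transport matching without finite action). *For a nondegenerate curve $q$, the following are equivalent.*

- *(a) $q$ has a realization.*
- *(b) $q$ is the marginal curve of a path law equivalent to $\mathsf R$.*
- *(c) $q$ has a pathwise lower semicontinuous density.*
- *(d) $\mathcal A_\lambda(q)=o(\lambda)$ as $\lambda\to\infty$.*
- *(e) $q$ has a decomposition (4).*

*If they hold and $q$ is compatible with $\Psi$, Algorithm 1 gives $\Psi_s(X_s)\sim\pi$ for every $s$. Moreover, every curve satisfying (b) is nondegenerate.*

Nondegeneracy and (c) thus describe exactly the marginal curves of laws equivalent to $\mathsf R$. In particular, **every lower semicontinuous function $q:[0,T]\times\mathbb R^d\to(0,\infty]$ with $\int q(s,x)\,\mathrm dx=1$ for all $s$ has a realization.** Narrow continuity is automatic here, by Fatou's lemma and the portmanteau theorem.

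Condition (c) alone is insufficient for degenerate curves. A smooth density supported on two disjoint closed balls cannot transfer mass between them along continuous paths.

The proof of sufficiency removes a fixed fraction of $q$ at a time. It patches together local minorants and passes the resulting flux through a background of small density $\delta$. It then discards the paths that visit places where $q$ has no room for this background. The energy bound diverges as $\delta\to0$, but the flux stays fixed, and so the discarded probability tends to zero. Appendix C gives the proof.

### 3.2 Least Energy for General Reference Diffusions

If $\mathcal A(q)=\infty$, every realization has infinite mean energy. We compare realizations through *gauges*: continuous, concave, nondecreasing functions $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. The finite-action theorem concerns $g(x)=x$.

**Theorem 2** (Least-energy matching; general diffusion form). *Assume only (1). A curve has a realization if and only if it has a decomposition (4). For every realization with energy $\mathcal E$, there is one decomposition for which the energy $\mathcal E'$ of Algorithm 1 satisfies*

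$$\mathbb E g(\mathcal E')\le15\,\mathbb Eg(1+\mathcal E)\qquad\text{for all gauges }g. \tag{7}$$

*For unit diffusion and a realizable curve, the infimum of $\mathbb Eg(\mathcal E)$ over realizations is finite for some unbounded gauge, and it is attained for every such gauge.*

This statement allows vanishing densities, singular marginals and singular $\sigma$. It is proved in Appendix B.

### 3.3 The Energy Required by Rough Curves

**Theorem 3** (Sharp energy tails). *Let $0<\alpha<1$.*

*(i) Suppose $q_s=\rho_sp_s$, where $\rho$ is $\alpha$-Hölder on $[0,T]\times\mathbb R^d$ and $\inf\rho>0$. For a suitable decomposition, Algorithm 1 satisfies $\mathbb P(\mathcal E>\lambda)\le C\lambda^{-\alpha/2}$ for all $\lambda\ge1$.*

*(ii) For the $\alpha$-Hölder ratio*

$$\rho_s(x)=1+\kappa\sum_{k\ge0}2^{-k\alpha}\sin(2^kx_1),\qquad \kappa=\tfrac12(1-2^{-\alpha}), \tag{8}$$

*every realization has $\limsup_{\lambda\to\infty}\lambda^{\alpha/2}\,\mathbb P(\mathcal E>\lambda)>0$. This curve solves $\partial_sq=\frac12\Delta q-\nabla\cdot(bq)$ for no $b\in L^1_{\rm loc}(\mathrm m)$.*

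The last assertion shows that Theorem 1 covers curves to which no superposition principle with locally integrable drift applies. The proof is in Appendix D.

## 4 EXAMPLES

### 4.1 Maps with an Acceptance Test

The numerical map of PTM selects among finitely many candidates. Consider candidates $\Phi^1_s,\dots,\Phi^k_s$ that are $C^1$ diffeomorphisms of $\mathbb R^d$. Assume that they, their inverses and their spatial Jacobians are jointly continuous in $(s,x)$. Let $O_1,\dots,O_k$ be disjoint relatively open subsets of $[0,T]\times\mathbb R^d$ whose sections $O_{i,s}$ cover almost all of $\mathbb R^d$ for each $s$. Let $\Psi$ be Borel and equal to $\Phi^i$ on $O_i$.

**Corollary 1** (Posterior preservation under selection). *Let $\pi$ have a positive continuous density. There is a unit diffusion with almost surely finite energy, law equivalent to $\mathsf R$, and $\Psi_s(X_s)\sim\pi$ for all $s$ if and only if $\bigcup_i\Phi_s^i(O_{i,s})$ has full Lebesgue measure for every $s$.*

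For these maps, essential surjectivity is the only requirement.

### 4.2 The Random Index Is Needed

**Proposition 1** (Failure of feedback drifts). *Let $\psi:\mathbb R\to[-\frac12,\frac12]$ be odd and nondecreasing, with a dense set of jumps. The curve $q_s=(1+\psi(x_1))p_s$ has a realization. It has none of the form $\beta_s=b_s(X_s)$ with $b$ Borel.*

Both statements are proved in Appendix E.

## 5 CONCLUSION

Finite action decides whether rematching has finite mean energy. For nondegenerate inputs, exact rematching with finite energy on each path requires only pathwise lower semicontinuity, and one random index suffices to achieve it. For degenerate curves and general reference diffusions, our criterion is the less explicit decomposition (4). We do not claim uniqueness of minimizers for general gauges, and computing the decomposition from a learned denoiser is left open.

## REFERENCES

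Ehsan Abedi. Fractional Sobolev paths on Wasserstein spaces and their energy-minimizing particle representations. arXiv:2502.12068, 2025.

Anonymous. Posterior transport matching for inverse problems. Submission to ICLR 2027, 2026.

Lucian Beznea, Iulian Cîmpean, and Michael Röckner. Regularization of the superposition principle: Potential theory meets Fokker–Planck equations. arXiv:2603.05174, 2026.

Vladimir I. Bogachev, Michael Röckner, and Stanislav V. Shaposhnikov. On the Ambrosio–Figalli–Trevisan superposition principle for probability solutions to Fokker–Planck–Kolmogorov equations. *Journal of Dynamics and Differential Equations*, 33:715–739, 2021.

Eric A. Carlen. Conservative diffusions. *Communications in Mathematical Physics*, 94:293–315, 1984.

Patrick Cattiaux and Christian Léonard. Minimization of the Kullback information of diffusion processes. *Annales de l'I.H.P. Probabilités et Statistiques*, 30(1):83–132, 1994.

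Ky Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

Hans Föllmer, Ching-Tang Wu, and Marc Yor. On weak Brownian motions of arbitrary order. *Annales de l'I.H.P. Probabilités et Statistiques*, 36(4):447–487, 2000.

Robert S. Liptser and Albert N. Shiryaev. *Statistics of Random Processes I*. Springer, second edition, 2001.

Toshio Mikami. Stochastic optimal transport revisited. arXiv:2003.11811, 2020.

Jürgen Moser. On the volume elements on a manifold. *Transactions of the AMS*, 120:286–294, 1965.

Kirill Neklyudov, Rob Brekelmans, Daniel Severo, and Alireza Makhzani. Action matching: Learning stochastic dynamics from samples. In *International Conference on Machine Learning*, 2023.

Chang-Han Rhee and Peter W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

Gian-Carlo Rota. An "Alternierende Verfahren" for general positive operators. *Bulletin of the AMS*, 68:95–102, 1962.

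Dario Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electronic Journal of Probability*, 21(22):1–41, 2016.

## A Conditional Densities along Brownian Paths

Write $\Omega=C([0,T];\mathbb R^d)$ and $\|v\|_p^2=\int_0^T\!\int|v|^2\,\mathrm dp_s\,\mathrm ds$. The past and future $\sigma$-fields $\mathcal F_{\le s}$ and $\mathcal F_{\ge s}$ both include $X_s$. Besides the finite-action theorem and textbook facts, we use three results.

**Superposition** (Trevisan, 2016, Theorem 2.5). If a curve solves $\partial_sq=\frac12\Delta q-\nabla\cdot(bq)$ in distributions, with Borel $b\in L^1(\mathrm m)$, then $\mathrm dX_s=b_s(X_s)\mathrm ds+\mathrm dW_s$ has a weak solution with marginals $q$.

**Absolute continuity** (Liptser & Shiryaev, 2001, Chapter 7, applied conditionally on $X_0$). A unit-diffusion realization with $q_0\ll p_0$ has law $\mathsf P\ll\mathsf R$. Conversely, under any $\mathsf P\ll\mathsf R$, the coordinate process is a realization of its marginals. For a feedback drift $b$,

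$$\frac{\mathrm d\mathsf P}{\mathrm d\mathsf R}=\frac{\mathrm dq_0}{\mathrm dp_0}(X_0)\,\mathbf 1_{\{\int_0^T|b_s(X_s)|^2\mathrm ds<\infty\}}\exp\Big(\int_0^Tb_s(X_s)\cdot\mathrm dX_s-\tfrac12\int_0^T|b_s(X_s)|^2\mathrm ds\Big). \tag{A.1}$$

**Minimax** (Fan, 1953). Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $V$ be convex. If $f:K\times V\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\inf_V\max_Kf=\max_K\inf_Vf$.

**Lemma A.1** (Continuous conditional expectations). *For $F\in L^2(\mathsf R)$ there is a real Borel function $\rho^F$ such that $\rho^F_s(X_s)=\mathbb E_{\mathsf R}[F\mid X_s]$ a.s. for every $s$, the map $s\mapsto\rho_s^F(X_s)$ is a.s. continuous, and*

$$\big\|\sup_s|\rho^F_s(X_s)|\big\|_{L^2(\mathsf R)}\le4\|F\|_{L^2(\mathsf R)}. \tag{A.2}$$

*Proof.* First let $F$ be bounded and continuous. Put $c_s(t)=(1+s\wedge t)/(1+s)$. The Gaussian path $X-c_sX_s$ is independent of $X_s$, so we may take

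$$\rho^F_s(x)=\mathbb E_{\mathsf R}F\big(X+c_s(x-X_s)\big).$$

This function is jointly continuous.

Let $M_s=\mathbb E_{\mathsf R}[F\mid\mathcal F_{\le s}]$ and $M^*=\sup_{s\in\mathbb D}|M_s|$. For $s\in\mathbb D$, the Markov property gives

$$|\rho^F_s(X_s)|=\big|\mathbb E_{\mathsf R}[M_s\mid\mathcal F_{\ge s}]\big|\le\mathbb E_{\mathsf R}[M^*\mid\mathcal F_{\ge s}].$$

Doob's inequality, used once in each time direction, proves (A.2).

For general $F$, choose bounded continuous $F_k\to F$ in $L^2$ with $\sum_k\|F_{k+1}-F_k\|_{L^2}<\infty$. Define $\rho^F=\lim_k\rho^{F_k}$ where a finite limit exists, and zero elsewhere. By (A.2), the convergence is uniform along almost every path. All three properties pass to the limit. □

**Lemma A.2** (Necessary conditions). *The marginal curve of any $\mathsf P\ll\mathsf R$ has a pathwise lower semicontinuous density. If $\mathsf P$ is equivalent to $\mathsf R$, the curve is nondegenerate.*

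*Proof.* Let $D=\mathrm d\mathsf P/\mathrm d\mathsf R$ and $F_n=D\mathbf 1_{\{n-1\le D<n\}}$. Then $\rho=\sum_n(\rho^{F_n})_+$ is a density of the marginals. Along almost every path it is a sum of nonnegative continuous functions, and hence is lower semicontinuous.

Suppose $D>0$ a.s., and put $G=\mathbf 1_{\{D<\varepsilon\}}$. Since $D\ge\varepsilon(1-G)$, almost surely $\rho_s(X_s)\ge\varepsilon(1-\rho^G_s(X_s))$ for all $s\in\mathbb D$. By (A.2) and Chebyshev's inequality,

$$\mathsf R\Big(\inf_{s\in\mathbb D}\rho_s(X_s)<\varepsilon/2\Big)\le64\,\mathsf R(D<\varepsilon).$$

The right side tends to zero with $\varepsilon$. □

## B Theorem 2: Mixtures and Least Energy

A decomposition gives a realization through Algorithm 1. Each component satisfies (1), because $q^n\le q/w_n$.

**Decomposing a realization.** For $n\ge1$, set

$$A_n=\{2^{n-1}\le1+\mathcal E<2^n\},\qquad w_n=\mathbb P(A_n),\qquad q^n_s=\operatorname{Law}(X_s\mid A_n),$$

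omitting null events. Each $q^n$ is a curve, and $q=\sum_nw_nq^n$.

Fix a test function $\phi$. Write $\zeta_s=(\sigma_s^\top\nabla\phi_s)(X_s)$, $M=\int_0^T\zeta_s\cdot\mathrm dW_s$ and $V=\int_0^T|\zeta_s|^2\mathrm ds$. By (1), $\mathbb EV<\infty$. Itô's formula yields

$$-2\int_0^Tj_\phi(s,X_s)\,\mathrm ds=\Big(2\int_0^T\beta_s\cdot\zeta_s\,\mathrm ds-\tfrac12V\Big)+4\Big(\tfrac12M-\tfrac18V\Big).$$

The first bracket is at most $2\mathcal E$. Also $\mathbb Ee^{M/2-V/8}\le1$, so Jensen's inequality gives $\mathbb E[\frac12M-\frac18V\mid A_n]\le\log(1/w_n)$. Taking the supremum over $\phi$, we obtain

$$\mathcal A(q^n)\le2^{n+1}+4\log(1/w_n)<\infty. \tag{B.1}$$

**Comparing energies.** By concavity, $\mathbb Eg(\mathcal E')\le\sum_nw_ng(\mathcal A(q^n))$, and $g(cx)\le cg(x)$ for $c\ge1$.

If $w_n\ge e^{-2^n}$, then (B.1) gives $\mathcal A(q^n)\le6\cdot2^n\le12(1+\mathcal E)$ on $A_n$. These indices contribute at most $12\,\mathbb Eg(1+\mathcal E)$.

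For the remaining indices, $\mathcal A(q^n)\le6\log(1/w_n)$. Since $w\log(1/w)$ increases on $(0,1/e)$, they contribute at most

$$6g(1)\sum_{n\ge1}2^ne^{-2^n}\le3g(1)\le3\,\mathbb Eg(1+\mathcal E).$$

This proves (7).

**Attainment for unit diffusion.** Given a realization, choose $\lambda_k\ge2^k$ with $\mathbb E\min\{\mathcal E/\lambda_k,1\}\le2^{-k}$. Then $g(x)=\sum_k\min\{x/\lambda_k,1\}$ is an unbounded gauge with $\mathbb Eg(\mathcal E)<\infty$.

Now fix any unbounded gauge with finite infimum, and take a minimizing sequence $(X^k,W^k)$. The energy is the squared Cameron–Martin norm of $X^k-X_0^k-W^k$. This functional is lower semicontinuous on $\Omega$ and has compact sublevel sets. The energies are tight, so the laws of the pairs are tight.

Let $(X,W)$ be a weak limit point. Its marginals are $X_s\sim q_s$. Independence of Brownian increments from the joint past passes to the limit, so $W$ is Brownian in the filtration of $(X,W)$. By lower semicontinuity, the cost of $X-X_0-W$ is at most the infimum. This adapted process is therefore absolutely continuous, and a progressive version of its derivative is a minimizing control. □

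## C Theorem 1: Construction and Proof

### C.1 A hitting estimate in terms of flux

**Lemma C.1** (Flux controls hitting). *Let $\mathsf P$ be the law of a solution of $\mathrm dX_s=b_s(X_s)\mathrm ds+\mathrm dW_s$ with finite mean energy and marginals $r_sp_s$, where $r$ is Borel and $r_0\le K$. For Borel sets $(G_s)_{s\in\mathbb D}$, let $H=\{X_s\in G_s\text{ for some }s\in\mathbb D\}$. Then*

$$\mathsf P(H)\le K\,\mathsf R(H)+\|rb\|_p\sqrt{2\,\mathsf R(H)}. \tag{C.1}$$

*Proof.* By monotone convergence, it suffices to consider finitely many times $t_1<\dots<t_k$ in $\mathbb D$. Put $t_0=0$, and let $\mathcal H_t$ be convolution with $\mathcal N(0,tI)$. Starting from $u_k^+=0$, define backward in $i$

$$u_i^-=\max\{\mathbf 1_{G_{t_i}},u_i^+\},\qquad u(s,\cdot)=\mathcal H_{t_i-s}u_i^-\quad(t_{i-1}\le s<t_i),\qquad u_{i-1}^+=u(t_{i-1},\cdot).$$

Set $u=0$ for $s\ge t_k$. Then $0\le u\le1$, and the Markov property gives $\int u_0^+\mathrm dp_0=\mathsf R(H)$.

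On each strip, $u$ is smooth and solves $\partial_su+\frac12\Delta u=0$. Under $\mathsf R$, the process $u(s,X_s)$ is a bounded martingale there, and it converges a.s. to $u_i^-(X_{t_i})$ as $s\uparrow t_i$. The Itô isometry gives

$$
\begin{aligned}
\|\nabla u\|_p^2&=\sum_{i=1}^k\Big[\int(u_i^-)^2\mathrm dp_{t_i}-\int(u_{i-1}^+)^2\mathrm dp_{t_{i-1}}\Big]
\le\sum_{i=1}^k\int\big[(u_i^-)^2-(u_i^+)^2\big]\mathrm dp_{t_i}\\
&\le2\sum_{i=1}^k\int(u_i^--u_i^+)\,\mathrm dp_{t_i}=2\,\mathsf R(H).
\end{aligned}\tag{C.2}
$$

The last sum telescopes because $\int u_i^-\mathrm dp_{t_i}=\int u_{i-1}^+\mathrm dp_{t_{i-1}}$.

Let $S_i$ be the event that none of the first $i$ sets is hit, with $S_0=\Omega$. By construction,

$$\mathbf 1_{S_{i-1}}u_i^-(X_{t_i})=\mathbf 1_{S_{i-1}\setminus S_i}+\mathbf 1_{S_i}u_i^+(X_{t_i}).$$

Summing over $i$ yields

$$\mathbf 1_H=u_0^+(X_0)+\sum_{i=1}^k\mathbf 1_{S_{i-1}}\big[u_i^-(X_{t_i})-u_{i-1}^+(X_{t_{i-1}})\big].$$

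Under $\mathsf P$, apply Itô's formula on $[t_{i-1},t_i-\varepsilon]$, where $\nabla u$ is bounded. The convergence at $t_i$ also holds $\mathsf P$-a.s., since $\mathsf P\ll\mathsf R$. Taking expectations and letting $\varepsilon\downarrow0$ gives

$$\mathsf P(H)\le K\,\mathsf R(H)+\int_0^T\!\!\int|\nabla u|\,|b|\,r\,\mathrm dp_s\,\mathrm ds.$$

Cauchy–Schwarz and (C.2) finish the proof. □

### C.2 Extracting a fixed fraction of the curve

**Lemma C.2** (Extraction). *Let $q$ be nondegenerate and have a pathwise lower semicontinuous density $\rho$. There is a bounded measurable $F$ on $\Omega$ with*

$$F>0\ \ \mathsf R\text{-a.s.},\qquad \mathbb E_{\mathsf R}F\ge\tfrac1{32},\qquad (X_s)_\#(F\,\mathsf R)\le\tfrac12q_s\quad\text{for every }s. \tag{C.3}$$

*Proof.* Write $Y_s=\rho_s(X_s)$, so that $\mathbb E_{\mathsf R}Y_s=1$.

*Step 1: local minorants.* Fix $s\in[0,T]$. As $k\to\infty$, the variables

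$$k\wedge\inf\{Y_t:t\in\mathbb D,\ |t-s|<1/k\}$$

increase to a limit that is a.s. at least $Y_s$. One of them therefore has mean greater than $1/2$. Rescaling and compactness give a finite cover of $[0,T]$ by relatively open intervals $I_i$, a constant $K$, and variables $F_i$ with

$$0\le F_i\le K,\qquad \mathbb E_{\mathsf R}F_i=\tfrac12,\qquad F_i\le Y_t\quad(t\in I_i\cap\mathbb D).$$

Let $(\chi_i)$ be a smooth partition of unity subordinate to this cover, and define

$$\mu_s=\sum_i\chi_i(s)\,(X_s)_\#(F_i\,\mathsf R)=f_sp_s .$$

By Lemma A.1, we may take $f$ Borel with $0\le f\le K$. The family $\mu$ is narrowly continuous, has constant mass $1/2$, and satisfies $\mu_s\le q_s$ for $s\in\mathbb D$.

*Step 2: a square-integrable flux.* For a test function $\phi$, apply Itô's formula to $\chi_i\phi$ under $\mathsf R$. Multiply by $F_i$, take expectations, and sum over $i$:

$$
\begin{aligned}
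\ell(\phi)&:=-\int_0^T\!\!\int(\partial_s\phi+\tfrac12\Delta\phi)\,\mathrm d\mu_s\,\mathrm ds\\
&=\sum_i\mathbb E_{\mathsf R}\Big[F_i\int_0^T\chi_i(s)\nabla\phi_s(X_s)\cdot\mathrm dX_s\Big]
+\int_0^T\mathbb E_{\mathsf R}\Big[\phi_s(X_s)\sum_i\chi_i'(s)F_i\Big]\mathrm ds .
\end{aligned}
$$

The Itô isometry bounds the first term by $C\|\nabla\phi\|_p$. In the second, $\sum_i\chi_i'(s)F_i$ is uniformly bounded and has mean $\frac12\sum_i\chi_i'(s)=0$. The Gaussian Poincaré inequality

$$\operatorname{Var}_{p_s}(\phi_s)\le(1+s)\int|\nabla\phi_s|^2\,\mathrm dp_s$$

therefore gives the same bound. By the Riesz representation theorem, there is a Borel field $v$ with

$$\|v\|_p<\infty,\qquad \ell(\phi)=\int_0^T\!\!\int v\cdot\nabla\phi\,\mathrm dp_s\,\mathrm ds. \tag{C.4}$$

*Step 3: a thin background.* For $0<\delta\le1/2$, set

$$r^\delta=\frac{f+\delta}{1/2+\delta},\qquad b^\delta=\frac{v}{f+\delta}.$$

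Since $p$ solves the heat equation, (C.4) says that the curve $r_s^\delta p_s$ solves the Fokker–Planck equation with drift $b^\delta$. Its mean energy is at most $2\|v\|_p^2/\delta$. Superposition gives a solution law $\mathsf P^\delta$ with these marginals, and $\mathsf P^\delta\ll\mathsf R$. Uniformly in $\delta$,

$$r^\delta\le2(K+1),\qquad\|r^\delta b^\delta\|_p\le2\|v\|_p. \tag{C.5}$$

*Step 4: discarding paths.* Let $H_\delta=\{Y_s<\delta\text{ for some }s\in\mathbb D\}$. Nondegeneracy gives $\mathsf R(H_\delta)\to0$ as $\delta\downarrow0$. By Lemma C.1 and (C.5), we can fix $\delta$ with $\mathsf P^\delta(H_\delta)\le1/4$.

For $s\in\mathbb D$, we have $r_s^\delta\le2(f_s+\delta)\le4\rho_s$ almost everywhere on $\{\rho_s\ge\delta\}$. Hence $\frac14\mathbf 1_{H_\delta^c}\mathsf P^\delta$ has mass at least $3/16$, and its marginal at each $s\in\mathbb D$ is at most $q_s$. Truncating its $\mathsf R$-density gives a bounded $F'\ge0$ with mean at least $1/8$ and the same marginal bound.

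The variable $F''=1\wedge\inf_{s\in\mathbb D}Y_s$ is a.s. positive and obeys that marginal bound too. Thus $F=(F'+F'')/4$ satisfies (C.3) for $s\in\mathbb D$. Narrow continuity extends the inequality to every $s$. □

### C.3 Proof of the equivalences

**(c) implies (b).** Take $F$ from Lemma C.2, and put $w=\mathbb E_{\mathsf R}F\in[\frac1{32},\frac12]$. The remainder

$$q'_s=\frac{q_s-(X_s)_\#(F\,\mathsf R)}{1-w}$$

is a curve. It is nondegenerate because $q'_s\ge q_s/2$. By Lemma A.1, its density $(\rho-\rho^F)_+/(1-w)$ is pathwise lower semicontinuous. Lemma C.2 therefore applies again.

Iterating and undoing the normalizations gives bounded, a.s. positive variables $D_1,D_2,\dots$ with

$$\sum_{n\le k}(X_s)_\#(D_n\mathsf R)\le q_s,\qquad \sum_{n\le k}\mathbb E_{\mathsf R}D_n\ge1-(31/32)^k.$$

The measure $(\sum_nD_n)\mathsf R$ is a probability law equivalent to $\mathsf R$. Its marginals are dominated by $q_s$ and have mass one, so they equal $q_s$.

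**(b) implies (a), and (a) implies (e).** These follow from the absolute-continuity result in Appendix A and from Theorem 2, respectively.

**(e) implies (d).** Bound $\max\{j_\phi,-\lambda\}$ below by $j_\phi$ on the first $k$ components and by $-\lambda$ on the others. This gives

$$\mathcal A_\lambda(q)\le\sum_{n\le k}w_n\mathcal A(q^n)+2\lambda T\sum_{n>k}w_n.$$

Divide by $\lambda$, let $\lambda\to\infty$, and then let $k\to\infty$.

**(d) implies (c).** We have

$$\int\max\{j_\phi,-\lambda\}\,\mathrm{dm}=\max_{0\le\theta\le1}\int[\theta j_\phi-\lambda(1-\theta)]\,\mathrm{dm},$$

where $\theta$ ranges over a weak-* compact convex subset of $L^\infty(\mathrm m)$. The last integral is affine and weak-* continuous in $\theta$, and convex in $\phi$. By minimax, some $\theta$ satisfies

$$\inf_\phi\int\theta j_\phi\,\mathrm{dm}-\lambda\int(1-\theta)\,\mathrm{dm}=-\tfrac12\mathcal A_\lambda(q).$$

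Both terms on the left are nonpositive. Thus the infimum is finite, and $\int(1-\theta)\,\mathrm{dm}\le\mathcal A_\lambda(q)/(2\lambda)$.

Scaling $\phi$ and applying Riesz representation shows that $\mu_s=\theta_sq_s$ solves a Fokker–Planck equation with drift in $L^2(\mathrm ds\,\mu_s)$. For each $\eta\in C_c^\infty(\mathbb R^d)$, the function $s\mapsto\int\eta\,\mathrm d\mu_s$ therefore agrees a.e. with an absolutely continuous function. The measures $\mu_s\le q_s$ are uniformly tight. Using a countable uniformly dense set of such $\eta$, we obtain a narrowly continuous representative $\mu^\lambda$.

It satisfies $\mu_s^\lambda\le q_s$ for all $s$. Cutoffs tending to one show that its mass is constant. This mass is at least $1-\mathcal A_\lambda(q)/(2\lambda T)$, which tends to one.

For large $\lambda$, the normalization of $\mu^\lambda$ has finite action. The finite-action theorem, absolute continuity and Lemma A.2 give a pathwise lower semicontinuous density $\rho^\lambda$ of $\mu^\lambda$. Let $\rho$ be the supremum of $\rho^\lambda$ over large integers $\lambda$. It is pathwise lower semicontinuous, satisfies $\rho_sp_s\le q_s$, and has mass one for every $s$. Hence it is a density of $q$.

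Posterior preservation follows from $X_s\sim q_s$ and compatibility. The last assertion of Theorem 1 is contained in Lemma A.2. □

## D Theorem 3: Energy Tails

### D.1 Upper bound

First let $r\ge c>0$ be smooth and $L$-Lipschitz in $(s,x)$, with $\int r_s\,\mathrm dp_s=1$ for all $s$. Integration by parts gives

$$-\iint(\partial_s\phi+\tfrac12\Delta\phi)\,r\,\mathrm dp_s\mathrm ds=\iint\big(\phi\,e+\tfrac12\nabla\phi\cdot\nabla r\big)\,\mathrm dp_s\mathrm ds,\qquad e=\partial_sr+\frac{x\cdot\nabla r}{2(1+s)}.$$

Here $\int e_s\,\mathrm dp_s=\frac{\mathrm d}{\mathrm ds}\int r_s\,\mathrm dp_s=0$. By the Poincaré inequality, the right side is at most $C_{d,T}L\|\nabla\phi\|_p$ in absolute value. Since $r\ge c$, it follows that

$$\mathcal A(rp)\le C'_{d,T}L^2/c. \tag{D.1}$$

Now let $H>0$ be a Hölder constant of $\rho$, and put $c=\inf\rho\le1$. Set $B=8H/(1-2^{-\alpha})$ and $\varepsilon_n=2^{-n}\varepsilon_0$, where $(2H+B)\varepsilon_0^\alpha\le c/2$.

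Extend $\rho$ constantly in time outside $[0,T]$, and mollify it at radius $\varepsilon_n$ to obtain $\widetilde\rho^{\,n}$. Put $a_n(s)=\int\widetilde\rho^{\,n}_s\,\mathrm dp_s-1$. Then

$$|\widetilde\rho^{\,n}-\rho|\le H\varepsilon_n^\alpha,\qquad |a_n|\le H\varepsilon_n^\alpha,\qquad |\nabla_{s,x}\widetilde\rho^{\,n}|+|a_n'|\le CH\varepsilon_n^{\alpha-1}.$$

The bound on $a_n'$ uses $\partial_sp=\frac12\Delta p$ and one integration by parts. Define

$$\rho^n=\widetilde\rho^{\,n}-a_n-B\varepsilon_n^\alpha,\qquad f^0=\rho^0,\qquad f^n=\rho^n-\rho^{n-1}\quad(n\ge1).$$

Then $\sum_nf^n=\rho$, and $f^0\ge c/2$ has constant mass $w_0=1-B\varepsilon_0^\alpha$. For $n\ge1$, the mass of $f^n$ is $w_n=8H\varepsilon_{n-1}^\alpha$, and

$$f^n\ge w_n-4H\varepsilon_{n-1}^\alpha=w_n/2.$$

The Lipschitz constant of $f^n/w_n$ is $O(2^n)$. By (D.1), the curves $q^n=f^np/w_n$ have action $O(4^n)$. Markov's inequality, applied within each component, gives

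$$\mathbb P(\mathcal E>\lambda)\le C\sum_{n\ge0}2^{-n\alpha}\min\{1,4^n/\lambda\}\le C'\lambda^{-\alpha/2}.$$

### D.2 Lower bound

The Weierstrass function (8) is $\alpha$-Hölder and takes values in $[\frac12,\frac32]$. Each $\rho_sp_s$ has mass one by oddness. For $\xi,\xi'>0$,

$$\int\sin(\xi x_1)\sin(\xi'x_1)\,\mathrm dp_s=\tfrac12\big(e^{-(1+s)(\xi-\xi')^2/2}-e^{-(1+s)(\xi+\xi')^2/2}\big)\ge0.$$

Take $\xi=2^k$. For any realization, $S=\int_0^T\sin(\xi X^1_s)\,\mathrm ds$ therefore has $\mathbb ES\ge\kappa T\xi^{-\alpha}/4$. On the other hand, $|S|\le T$, and Itô's formula gives

$$S=\frac2{\xi^2}\big[\sin(\xi X_0^1)-\sin(\xi X_T^1)\big]+\frac2\xi\int_0^T\cos(\xi X_s^1)\,(\beta^1_s\,\mathrm ds+\mathrm dW_s^1).$$

Consequently,

$$\frac{\kappa T}{4}\xi^{-\alpha}\le\frac4{\xi^2}+\frac{2\sqrt T}\xi+\mathbb E\min\Big\{T,\frac{2\sqrt{T\mathcal E}}\xi\Big\}.$$

The last expectation equals $\int_0^T\mathbb P(\mathcal E>\xi^2u^2/(4T))\,\mathrm du$. If $\mathbb P(\mathcal E>\lambda)=o(\lambda^{-\alpha/2})$, it is $o(\xi^{-\alpha})$ by dominated convergence, because $u^{-\alpha}$ is integrable. This is a contradiction.

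Finally, suppose the curve solves a Fokker–Planck equation with $b\in L^1_{\rm loc}(\mathrm m)$. Fix a nonzero test function $\chi\ge0$. Testing against $\chi\sin(\xi x_1)$ gives $\int\chi\sin(\xi x_1)\,\mathrm{dm}=O(\xi^{-1})$. Expanding (8) instead gives

$$\int\chi\sin(\xi x_1)\,\mathrm{dm}=\frac\kappa2\,\xi^{-\alpha}\iint\chi\,\mathrm dp_s\,\mathrm ds+O(\xi^{-2}).$$

Indeed, all other terms have frequency at least $\xi/2$, their coefficients are summable, and $\chi p$ is smooth with compact support. The two estimates are incompatible for $\alpha<1$. □

## E Proofs for the Examples

### E.1 Corollary 1

Necessity holds because $X_s$ has a Lebesgue density and $\pi$ is equivalent to Lebesgue measure.

For sufficiency, write $O=\bigcup_iO_i$ and $x_i=(\Phi_s^i)^{-1}(z)$. The image of Lebesgue measure under $\Psi_s$ has density

$$\gamma(s,z)=\sum_i\frac{\mathbf 1_{O_i}(s,x_i)}{|\det\nabla\Phi^i_s(x_i)|}.$$

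This function is locally bounded and, by hypothesis, positive for a.e. $z$ at every $s$. It is continuous outside

$$Z=\bigcup_i\{(s,\Phi_s^i(x)):(s,x)\notin O\},$$

which is closed and has null time sections. On $O$, define

$$q(s,x)=\frac{\pi(\Psi_s(x))}{\gamma(s,\Psi_s(x))}.$$

Change of variables gives $(\Psi_s)_\#(q(s,x)\,\mathrm dx)=\pi$. The function $q$ is bounded away from zero on bounded subsets of $O$. It is continuous on the open set $O'=\{(s,x)\in O:(s,\Psi_s(x))\notin Z\}$, whose time sections have full measure.

Extend $q$ from $O'$ to all points by taking lower limits. The extension is positive and lower semicontinuous, and it defines the same measure at every time. Theorem 1(b) and the absolute-continuity result in Appendix A give the required process. □

### E.2 Proposition 1

The density $\rho_s(x)=1+\psi(x_1-)$ is lower semicontinuous, is at least $1/2$, and has unit mass. Theorem 1 gives a realization.

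Suppose a feedback realization exists, and let $D$ be its density (A.1). For $s\in\mathbb D$, splitting the integrals at $s$ gives $D=AB$, with nonnegative $A$ and $B$ measurable for $\mathcal F_{\le s}$ and $\mathcal F_{\ge s}$, respectively. The Markov property of $\mathsf R$ yields

$$\mathbb E_{\mathsf R}[D\mid\mathcal F_{\le s}]=A\,\mathbb E_{\mathsf R}[B\mid X_s],\qquad \mathbb E_{\mathsf R}[D\mid\mathcal F_{\ge s}]=B\,\mathbb E_{\mathsf R}[A\mid X_s],$$

and $\rho_s(X_s)=\mathbb E_{\mathsf R}[A\mid X_s]\,\mathbb E_{\mathsf R}[B\mid X_s]$. Thus, a.s. on $\{D>0\}$,

$$\rho_s(X_s)=D^{-1}\,\mathbb E_{\mathsf R}[D\mid\mathcal F_{\le s}]\;\mathbb E_{\mathsf R}[D\mid\mathcal F_{\ge s}],\qquad s\in\mathbb D.$$

Both martingales on the right have continuous versions. Each filtration is generated by a Brownian motion and its initial value; for the backward filtration, this follows from time inversion. On $\{D>0\}$, the closure of $\{\rho_s(X_s):s\in\mathbb D\}$ is therefore a.s. an interval.

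Almost every path $X^1$ is nonconstant, so at times in $\mathbb D$ it takes values on both sides of some jump of $\psi$. That closure then has a gap. Hence $D=0$ a.s., which is impossible. □

## F Related Work

**Finite-energy diffusions with given marginals.** Carlen (1984) constructed Nelson diffusions under a finite-energy condition, and Cattiaux & Léonard (1994) obtained them by entropy minimization. The objective (3) is that of Neklyudov et al. (2023), and its use for compatible input laws is due to Anonymous (2026). These are the closest precedents, and they concern finite mean energy. To our knowledge, the characterization in Theorem 1 and the exponent in Theorem 3 are new.

**Superposition.** Trevisan (2016) assumes integrable coefficients. Bogachev et al. (2021) require only local integrability and a growth condition. Mikami (2020) studies Nelson's problem within stochastic optimal transport. Beznea et al. (2026) obtain Markov regularity under a uniqueness hypothesis. These constructions take a Fokker–Planck equation as input, which Theorem 3(ii) shows is unavailable for some realizable curves.

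**Other path laws with prescribed marginals.** Föllmer et al. (2000) construct laws equivalent to Wiener measure that share its marginals. Theorem 1 determines which other marginals such laws can have. Abedi (2025) represents fractional Sobolev curves of measures by path laws, without requiring a unit diffusion coefficient.

**Origins of the tools.** The two applications of Doob's inequality in Lemma A.1 follow Rota (1962). Inequality (C.2) is a finite-time version of the classical bound on the energy of an equilibrium potential by its capacity. Moving mass by solving a divergence equation goes back to Moser (1965), and (B.1) uses the standard entropy cost of conditioning. The random index resembles the random level of Rhee & Glynn (2015). Here every level must be a nonnegative curve of constant mass, which is what Lemma C.2 provides.
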